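# When the center-Lipschitz constant can replace the Lipschitz constant for equations containing a non-differentiable term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=x_n-F'(x_n)^{-1}(F(x_n)+G(x_n))$ in Banach spaces. Let $\eta$ bound the first step, let $l_0\le l$ be the center-Lipschitz and Lipschitz constants of $F'$, and let $l_1<1$ be the Lipschitz constant of $G$, all normalized by $F'(x_0)^{-1}$. If $l/l_0\le(1+3l_1^2)/(1-l_1^2)$ and the domain contains a specified ball, we prove convergence under the condition $2l_0\eta\le(1-l_1)^2$. This condition is best possible, and the range of $l/l_0$ is optimal within a factor of 14. The result comes from a pair of coupled majorizing sequences. For every $l>l_0$, this pair admits strictly larger values of $\eta$ than the usual majorizing sequence.

*Mathematics Subject Classification.* 65J15, 47J25, 49M15.

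*Key words and phrases.* Banach space, Newton-type method, non-differentiable operator, center-Lipschitz condition, majorizing sequence, semilocal convergence.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces and let $\mathcal D\subseteq\mathcal X$ be open and convex. We consider the equation

$$F(x)+G(x)=0, \tag{1.1}$$

where $F:\mathcal D\to\mathcal Y$ is Fréchet-differentiable and $G:\mathcal D\to\mathcal Y$ is only Lipschitz continuous. A standard method for (1.1) is

$$x_{n+1}=x_n-F'(x_n)^{-1}\big(F(x_n)+G(x_n)\big)\quad(n\ge0),\qquad x_0\in\mathcal D. \tag{1.2}$$

We ask which values of the constants $\eta,l_0,l,l_1$, defined in (2.7)–(2.10) below, guarantee convergence.

The classical condition, due to Zinchenko [9] and Zabrejko and Nguen [8], is

$$2l\eta\le(1-l_1)^2. \tag{1.3}$$

Tanyhina [7] extended this theory to regularly smooth $F$. Argyros [1], [2] obtained finer majorizing sequences by using $l_0$ to estimate $F'(x_n)^{-1}$, and Theorem 2.2 of [2] is our starting point. For $G=0$, Argyros and Hilout [4] used $l_0$ in the first Taylor remainder as well, and reached the condition

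$$\Big(4l_0+\sqrt{l_0l}+\sqrt{l_0l+8l_0^2}\Big)\eta\le4 .$$

Argyros and George [3] reduced the Lipschitz constants by computing them on smaller domains. For $G=0$ there are also criteria involving $l_0$ alone [5], [6], such as Dubin's $l_0\eta\le3-2\sqrt2$.

No criterion in terms of the four constants can go beyond

$$2l_0\eta\le(1-l_1)^2, \tag{1.4}$$

since otherwise (1.1) may have no solution. We shall see that the majorizing sequences of [2], [4] never reach this bound when $l>l_0$. Assuming that $\mathcal D$ contains the relevant ball, we prove the following.

* Condition (1.4) suffices in every Banach space, provided that
$$\frac l{l_0}\le\Lambda(l_1):=\frac{1+3l_1^2}{1-l_1^2}. \tag{1.5}$$
Thus (1.4) is the exact criterion in this range (Theorem 2.4). The gain over (1.3) is the factor $l/l_0$, which can be arbitrarily large as $l_1\to1$.
* The preceding statement becomes false, for every $l_1\in[0,1)$, if $\Lambda$ is replaced by $14\Lambda$ (Proposition 3.2).
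* For all $l>l_0$ and $l_1\in[0,1)$, our general criterion (Theorem 2.3) is strictly weaker than convergence of the majorizing sequences of [2], [4] (Proposition 3.1).

We do not determine the exact threshold for $\eta$ outside the range (1.5).

The usual analysis bounds $\|x_n-x_0\|$ by the sum of the preceding steps. Every overestimate of a step is then carried into all later bounds on $F'(x_n)^{-1}$. We majorize distances and steps separately, and recover the distance from a bound on $F(x_n)-F(x_0)$, so that these losses do not accumulate.

## 2. Semilocal convergence of method (1.2)

We begin with the majorizing sequences. Let $h>0$, $L\ge1$ and $0\le k<1$. These will stand for $l_0\eta$, $l/l_0$ and $l_1$. Put

$$\varepsilon=1-k,\qquad \Delta=\varepsilon^2-2h,\qquad p(r)=h-\varepsilon r+\frac{r^2}2=\frac{(\varepsilon-r)^2-\Delta}{2},$$

$$\omega(r,s)=\int_0^s\min\{Lt,\,2r+t\}\,dt,\qquad \psi(a)=1-\sqrt{\max\{0,1-2a\}} .$$

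Starting from $r_0=0$ and $s_0=h$, define

$$\begin{aligned}
\bar r_{n+1}&=\min\Big\{r_n+s_n,\ \ h+kr_n+\tfrac12r_n^2+r_ns_n\Big\},\\
r_{n+1}&=\min\Big\{\bar r_{n+1},\ \ \psi\big(h+kr_n+\omega(r_n,s_n)\big)\Big\},\\
s_{n+1}&=\frac{ks_n+\omega(r_n,s_n)}{1-r_{n+1}} .
\end{aligned} \tag{2.1}$$

We call $(h,L,k)$ *admissible* if $\bar r_n<1$ for all $n\ge1$ and $\sum s_n<\infty$. In that case we put $R=\sup_n\bar r_n$.

We shall use three simple facts. First, if $h<1$, then

$$\bar r_1=r_1=h,\qquad s_1=\frac{kh+h^2/2}{1-h}=\frac{p(h)}{1-h}. \tag{2.2}$$

Second, the right-hand sides of (2.1) are nondecreasing in all their arguments. Hence decreasing $h$ or $L$ preserves admissibility and increases no term of the sequences.

Third, every admissible triple satisfies

$$r_n\le\varepsilon\quad\text{for infinitely many }n. \tag{2.3}$$

This is clear for $k=0$. For $k>0$, the inequality $r_{n+1}>\varepsilon$ implies $s_{n+1}>s_n>0$, which cannot hold for all large $n$.

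**Lemma 2.1.** *If $2h\le(1-k)^2$ and $L\le\Lambda(k)$, then $(h,L,k)$ is admissible, $R\le1-k$, and $s_n=O(n^{-2})$.*

*Proof.* By monotonicity we may take $h=\varepsilon^2/2$ and $L=\Lambda(k)$. If $k=0$, then $L=1$, and induction gives $\bar r_n\le1-2^{-n}$ and $s_n\le2^{-n-1}$. From now on let $k>0$.

*Step 1: two comparison rules.* Say that a pair $(u,\sigma)$ of positive numbers *controls* the index $n$ if

$$r_n\le\varepsilon-ku,\qquad s_n\le k\sigma .$$

Suppose that this holds and that $\sigma<u$. Then

$$\bar r_{n+1}\le\varepsilon-k(u-\sigma)<\varepsilon. \tag{2.4}$$

Since $\omega(r,s)\le Ls^2/2$, we also have

$$1-2\big(h+kr_n+\omega(r_n,s_n)\big)\ge k^2(1+2u-L\sigma^2).$$

Choose $u'>0$ by either of the rules

$$\text{(I)}\quad u'=u-\sigma,\qquad\qquad\text{(II)}\quad u'+\tfrac12u'^2=u-\tfrac12L\sigma^2,$$

the second being available when $L\sigma^2<2u$. In both cases (2.1) gives $1-r_{n+1}\ge k(1+u')$. Therefore $(u',\sigma')$ controls $n+1$, where

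$$\sigma'=\frac{\sigma+L\sigma^2/2}{1+u'} .$$

By (2.2), $\bar r_1<\varepsilon$ and the index $1$ is controlled by

$$u_1=\frac{1-k^2}{2k},\qquad\sigma_1=\frac{u_1^2}{2(1+u_1)} .$$

Writing $\delta=L-1$, we have

$$L+1=2\sqrt{1+u_1^{-2}},\qquad \delta u_1^2=1-k^2<1 .$$

*Step 2: a region invariant under* (II). Let $v(u)=2u/(2+u)$, and suppose that for some $\mu>0$

$$\sigma\le\mu\,v(u),\qquad L\mu(1+\mu)<1. \tag{2.5}$$

Then $\sigma<u$ and $L\sigma^2<v(u)^2<2u$, so (II) applies. We claim that the resulting pair satisfies (2.5) with the same $\mu$.

Write $v=v(u)$ and $v'=v(u')$. The definition of $v$ yields the identities

$$u=v+\tfrac12v^2+\tfrac14v^2u,\qquad v'(1+u')=u'+\tfrac12u'^2-\tfrac14v'u'^2 .$$

Let $w=u'/2$. By (II), $u\ge u'(1+w)$. Since $v(u)^2u$ increases with $u$,

$$v^2u\ge\frac{u'^3(1+w)^3}{(1+w+w^2)^2}\ge\frac{u'^3}{1+w}=v'u'^2 .$$

Combining these relations with (II) and $1-L\mu^2>L\mu$, we obtain

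$$\mu v'(1+u')\ge\mu v+\tfrac12\mu(1-L\mu^2)v^2\ge\mu v+\tfrac12L\mu^2v^2\ge\sigma+\tfrac12L\sigma^2 .$$

Thus $\sigma'\le\mu v'$.

*Step 3: the region is reached.* Suppose first that $u=u_1\le8/7$. Take $\mu=\sigma_1/v(u)=u(2+u)/(4(1+u))$. Then

$$L\mu(1+\mu)=\frac{Lu}2\Big(1+\frac{u^3}{8(1+u)^2}\Big)\le\Big(\sqrt{1+u^2}-\frac u2\Big)\Big(1+\frac{u^2}{32}\Big).$$

The convex function $\sqrt{1+t^2}-t/2+t^2/32$ equals $1$ at $t=0$ and equals $(7\sqrt{113}-26)/49<1$ at $t=8/7$. So the first factor on the right is less than $1-u^2/32$, and (2.5) holds at index $1$.

Suppose next that $u_1>8/7$. Then $L+1<\sqrt{113}/4$, so $\delta<2/3$. Apply (I) as long as $u_n>1$, and put $e_n=2(1+u_n)\sigma_n-u_n^2$. Direct computation gives

$$e_1=0,\qquad e_{n+1}=e_n+\delta\sigma_n^2 .$$

We show by induction that

$$0\le e_n\le\tfrac13\delta(u_1^2-u_n^2)<\tfrac13(1-\delta u_n^2). \tag{2.6}$$

If (2.6) holds and $u_n>1$, then $e_n<1/3$, and hence $1/4<\sigma_n<u_n/2$. It follows that $3\sigma_n^2\le u_n^2-(u_n-\sigma_n)^2$, which gives (2.6) for $n+1$. Moreover,

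$$u_{n+1}=\frac{1+u_n}2-\frac{1+e_n}{2(1+u_n)}>\frac23 .$$

Each step lowers $u_n$ by more than $1/4$, so we arrive at a controlling pair $(u,\sigma)$ with $2/3<u\le1$. By (2.6),

$$\frac\sigma{v(u)}\le\frac{\big((3-\delta)u^2+1\big)(2+u)}{12u(1+u)}=\frac{4-\delta}8-\frac{(1-u)\big[6u^2+6u-4-\delta u(2u+3)\big]}{24u(1+u)} .$$

The square bracket is at least $\frac{14}3u^2+4u-4>0$. Thus $\sigma\le\mu v(u)$ with $\mu=(4-\delta)/8$. Finally,

$$L\mu(1+\mu)=\frac{48+32\delta-15\delta^2+\delta^3}{64}\le\frac{1700}{1728}<1,$$

because the numerator increases on $[0,2/3]$. So (2.5) holds in this case too.

*Step 4: summability.* Once (2.5) holds, apply (II) at every later index. By (2.4), $\bar r_n<\varepsilon$ for all $n$. From

$$u_n-u_{n+1}=\tfrac12(u_{n+1}^2+L\sigma_n^2)<u_n^2$$

we see that $u_n\downarrow0$ and $u_{n+1}/u_n\to1$. Also $u_{n+1}^{-1}-u_n^{-1}\ge u_{n+1}/(2u_n)$, so $u_n=O(1/n)$.

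Put $m_n=\sigma_n/u_n\le\mu$. For fixed $\alpha>0$, expansion of the logarithms gives

$$\log\frac{\sigma_{n+1}}{u_{n+1}^\alpha}-\log\frac{\sigma_n}{u_n^\alpha}=\frac{u_n}2\Big[Lm_n-2+\alpha(1+Lm_n^2)\Big]+O(u_n^2).$$

The bracket is at most $L\mu-2+\alpha(1+L\mu^2)$. By (2.5), this is negative for some $\alpha>1$. Since $\sum u_n^2<\infty$, we get $\sigma_n=O(u_n^\alpha)$, and so $\sum\sigma_n<\infty$.

Now take $\alpha=2$. The right-hand side becomes $O(\sigma_n+u_n^2)$, which is summable. Hence $s_n\le k\sigma_n=O(u_n^2)=O(n^{-2})$. □

For general $L$, admissibility can be certified from finitely many terms of (2.1).

**Lemma 2.2.** *Suppose that $\bar r_1,\dots,\bar r_N<1$, and that some $a\ge r_N$ and $b\ge s_N$ satisfy*

$$p(a)+ab\le0,\qquad k+\omega(a,b)/b<1-a .$$

*Then $(h,L,k)$ is admissible. Such $N,a,b$ exist for every admissible triple with $\Delta>0$. They also exist, for every $L$, when $h\le0.24(1-k)^2$.*

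*Proof.* The quotient $\omega(r,s)/s$ is nondecreasing in both variables. Induction on $n\ge N$ therefore gives $\bar r_{n+1}\le a+p(a)+ab\le a<1$ and $s_{n+1}\le qs_n$, where $q=(k+\omega(a,b)/b)/(1-a)<1$. This proves the first assertion.

Let the triple be admissible with $\Delta>0$. By (2.1) and (2.3), $r_{n+1}\le\varepsilon-\Delta/2+s_n$ for infinitely many $n$. Take $N=n+1$ for a large such $n$, with $a=\varepsilon-\Delta/4$ and $b=s_N$. The requirements hold because $p(a)<0$, $k<1-a$, $\omega(a,b)/b\le Lb/2$, and $s_n\to0$.

For the last assertion we may assume $h=0.24\varepsilon^2$. Take $N=1$, $a=0.32\varepsilon$ and $b=0.075\varepsilon$. Then $r_1\le a$. By (2.2), $s_1\le b$ follows from

$$kh+\tfrac12h^2+bh\le\varepsilon(0.24\varepsilon-0.1932\varepsilon^2)<b .$$

Finally, $p(a)+ab=-0.0048\varepsilon^2$ and $a+\omega(a,b)/b\le3a+b/2<\varepsilon$. □

We now turn to the convergence theorem. Open and closed balls are denoted by $U$ and $\overline U$.

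**Theorem 2.3.** *Let $F,G:\mathcal D\to\mathcal Y$, with $F$ Fréchet-differentiable, and let $x_0\in\mathcal D$ with $F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$. Suppose that $\eta>0$, $0<l_0\le l$, $0\le l_1<1$, and that for all $x,y\in\mathcal D$*

$$\|F'(x_0)^{-1}(F(x_0)+G(x_0))\|\le\eta, \tag{2.7}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le l\,\|x-y\|, \tag{2.8}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le l_0\|x-x_0\|, \tag{2.9}$$

$$\|F'(x_0)^{-1}(G(x)-G(y))\|\le l_1\|x-y\|. \tag{2.10}$$

*Suppose also that $(h,L,k)=(l_0\eta,\,l/l_0,\,l_1)$ is admissible and that $\overline U(x_0,R/l_0)\subseteq\mathcal D$. Then:*

(a) *The sequence (1.2) is well defined and converges to a solution $x^\star$ of (1.1). For all $n\ge0$,*

$$l_0\|x_n-x_0\|\le r_n,\qquad l_0\|x_{n+1}-x_n\|\le s_n,\qquad l_0\|x_n-x^\star\|\le\sum_{j\ge n}s_j .$$

(b) *We have $\Delta\ge0$. With $\rho_\pm=1-l_1\pm\sqrt\Delta$, the point $x^\star$ lies in $\overline U(x_0,\rho_-/l_0)$. There is no other solution in this ball or in $\mathcal D\cap U(x_0,\rho_+/l_0)$.*

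(c) *If $\Delta>0$, then*

$$\|x_{n+1}-x^\star\|\le\Big(\frac{l_1}{l_1+\sqrt\Delta}+o(1)\Big)\|x_n-x^\star\| .$$

*Proof.* Replace $F$ by $x\mapsto l_0F'(x_0)^{-1}F(x_0+x/l_0)$, and likewise $G$. We may then assume that $x_0=0$, $F'(0)=I$, and $(\eta,l_0,l,l_1)=(h,1,L,k)$. Put $H=F+G$ and $Q(x)=F(x)-F(0)-x$. On $\mathcal D$ we have

$$\|Q'(x)\|\le\|x\|,\qquad\|Q(x)\|\le\tfrac12\|x\|^2,\qquad\|F(0)+G(x)\|\le h+k\|x\|. \tag{2.11}$$

(a) We prove by induction that $\|x_n\|\le r_n$ and $\|H(x_n)\|\le(1-r_n)s_n$. Both hold for $n=0$. Assume them for $n$.

By the Banach lemma, $F'(x_n)=I+Q'(x_n)$ has an inverse of norm at most $(1-r_n)^{-1}$. So $d_n=x_{n+1}-x_n$ is defined and $\|d_n\|\le s_n$. Formula (1.2) can be written as

$$-x_{n+1}=F(0)+G(x_n)+Q(x_n)+Q'(x_n)d_n. \tag{2.12}$$

The triangle inequality, (2.11) and (2.12) give $\|x_{n+1}\|\le\bar r_{n+1}<1$. In particular, $x_{n+1}\in\mathcal D$.

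If $x$ lies on the segment $[x_n,x_{n+1}]$ at distance $t$ from $x_n$, then $\|Q'(x)-Q'(x_n)\|\le\min\{Lt,2r_n+t\}$. Hence the remainder

$$E_n=Q(x_{n+1})-Q(x_n)-Q'(x_n)d_n$$

has norm at most $\omega(r_n,s_n)$. By (2.12),

$$x_{n+1}+Q(x_{n+1})=E_n-F(0)-G(x_n),$$

and therefore

$$\|x_{n+1}\|-\tfrac12\|x_{n+1}\|^2\le h+kr_n+\omega(r_n,s_n).$$

Since $\|x_{n+1}\|<1$, this implies $\|x_{n+1}\|\le\psi(h+kr_n+\omega(r_n,s_n))$. Thus $\|x_{n+1}\|\le r_{n+1}$. Also, $H(x_{n+1})=E_n+G(x_{n+1})-G(x_n)$ has norm at most $\omega(r_n,s_n)+ks_n=(1-r_{n+1})s_{n+1}$. This closes the induction.

As $\sum s_n<\infty$, the iterates converge to some $x^\star\in\overline U(0,R)$, with the stated bounds. Continuity gives $H(x^\star)=0$.

(b) The real functions

$$F_0(x)=x-\tfrac12x^2-h,\qquad G_0(x)=-k|x| \tag{2.13}$$

satisfy the normalized hypotheses on $\mathbb R$. Their sum is negative for $x\le0$ and equals $-p(x)$ for $x\ge0$. Applying (a) to them shows that $p$ has a zero in $[0,R]$. Hence $\Delta\ge0$ and $\rho_-\le R$.

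Return to the given equation. By (2.11), every solution $y^\star\in\mathcal D$ satisfies $p(\|y^\star\|)\ge0$. By (2.3), $\|x^\star\|\le\varepsilon$, and so $\|x^\star\|\le\rho_-$. Likewise, every solution of norm less than $\rho_+$ lies in $\overline U(0,\rho_-)$.

Uniqueness in this ball follows from the classical majorant argument (cf. [7], [8]). Let $y^\star$ be a solution in the ball, and set

$$y_0=0,\quad y_{j+1}=y_j-H(y_j),\qquad c_0=0,\quad c_{j+1}=h+kc_j+\tfrac12c_j^2 .$$

Then $c_j\uparrow\rho_-$, and $\|y_j\|\le c_j$ by (2.11). If $\|y^\star-y_j\|\le\rho_--c_j$, as is true for $j=0$, then

$$\|y^\star-y_{j+1}\|\le\int_0^{\rho_--c_j}(k+c_j+t)\,dt=\rho_--c_{j+1}.$$

So every such $y^\star$ equals $\lim y_j$.

(c) We have

$$F'(x_n)(x_{n+1}-x^\star)=F(x^\star)-F(x_n)-F'(x_n)(x^\star-x_n)+G(x^\star)-G(x_n).$$

Consequently,

$$\|x_{n+1}-x^\star\|\le\frac{k+\frac L2\|x_n-x^\star\|}{1-\|x_n\|}\,\|x_n-x^\star\| .$$

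The denominator tends to $1-\|x^\star\|\ge k+\sqrt\Delta$. □

Together with Lemma 2.1, this gives the exact criterion.

**Theorem 2.4.** *Let $\eta>0$, $0\le l_1<1$ and*

$$0<l_0\le l\le\frac{1+3l_1^2}{1-l_1^2}\,l_0 .$$

(a) *Suppose that $2l_0\eta\le(1-l_1)^2$. Let $F,G,x_0$ satisfy (2.7)–(2.10), and let $\overline U(x_0,(1-l_1)/l_0)\subseteq\mathcal D$. Then all conclusions of Theorem 2.3 hold. Even when $2l_0\eta=(1-l_1)^2$, we have $\|x_n-x^\star\|=O(1/n)$.*

(b) *If $2l_0\eta>(1-l_1)^2$, there is an equation on $\mathcal D=\mathbb R$ that satisfies (2.7)–(2.10) and has no solution.*

*Proof.* Part (a) follows from Lemma 2.1 and Theorem 2.3. For (b), take $x_0=0$, $F(x)=x-l_0x^2/2-\eta$ and $G(x)=-l_1|x|$. □

**Remark 2.5.** Condition (2.9) remains true when $l_0$ is increased. So, for any $l\ge l_0$, method (1.2) converges if

$$2\hat l\eta\le(1-l_1)^2,\qquad\text{where}\quad\hat l=\max\Big\{l_0,\ \frac{1-l_1^2}{1+3l_1^2}\,l\Big\},$$

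and $\overline U(x_0,(1-l_1)/\hat l)\subseteq\mathcal D$.

The proof of Theorem 2.3(a) uses (2.8) only on the segments $[x_n,x_{n+1}]$, and it does not use $l_0\le l$. A constant $l$ computed on a restricted domain containing these segments, as in [3], may therefore be used there.

## 3. Special cases and examples

**1. Comparison with earlier majorizing sequences.** Let $t_0=0$, $\tau_0=h$, and

$$t_{n+1}=t_n+\tau_n,\qquad\tau_{n+1}=\frac{k\tau_n+L_n\tau_n^2/2}{1-t_{n+1}},\qquad L_0=1,\quad L_n=L\ \ (n\ge1). \tag{3.1}$$

Consider the condition

$$t_n<1\quad\text{for all }n. \tag{3.2}$$

For $k=0$, (3.1) is the normalized sequence of [4]. With $L_0=L$ instead, $(1-t_n)/l_0$ is the decreasing sequence of [2, Lemma 2.1]. The proof of [2, Theorem 2.2] rests on the positivity of that sequence, which implies (3.2).

We compare with (3.2) itself for two reasons. It covers every valid criterion derived from these sequences. In addition, the explicit conditions in [2] need care: Example 3.1 there applies them with $\eta=0.17$, $l_0=2.51$, $l=3.02$, $l_1=0.1$. Here $2l_0\eta=0.8534>0.81=(1-l_1)^2$, so these constants alone cannot guarantee a solution.

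**Proposition 3.1.** (a) *If (3.2) holds, then $(h,L,k)$ is admissible, $\bar r_n\le t_n$, and $s_n\le\tau_n$.*

(b) *Fix $L>1$ and $k\in[0,1)$, and let $h_0$ be the supremum of the values $h$ satisfying (3.2). Then $(h,L,k)$ is admissible for some $h>h_0$. In particular, $2h_0<(1-k)^2$.*

*Proof.* Part (a) follows by induction from $\bar r_{n+1}\le r_n+s_n$, $\omega(0,s)=s^2/2$ and $\omega(r,s)\le Ls^2/2$.

For (b), note that $t_n$ and $\tau_n$ are nondecreasing in $h$. For small $h$ the $\tau_n$ decay geometrically and (3.2) holds, so $0<h_0\le1$. Condition (3.2) also holds at $h_0$. Otherwise, by continuity, the first offending index would have $t_n(h_0)=1$. Then $\tau_n(h)\to\infty$ as $h\uparrow h_0$, contradicting (3.2) for $h<h_0$.

Now let $h=h_0$. Since $(1-t_1)\tau_1=p(t_1)$, Taylor's formula gives

$$p(t_2)=k\tau_1+\tfrac12\tau_1^2<(1-t_2)\tau_2 .$$

Therefore

$$\bar r_3\le t_2+p(t_2)+t_2\tau_2<t_3,$$

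and consequently $s_3<\tau_3$. By continuity, for some $h>h_0$ we still have

$$\bar r_1(h)<1,\qquad\bar r_2(h)<1,\qquad \bar r_3(h)<t_3(h_0),\qquad s_3(h)<\tau_3(h_0).$$

The induction step in (a) does not involve $h$. It gives $\bar r_n(h)\le t_n(h_0)$ and $s_n(h)\le\tau_n(h_0)$ for all $n\ge3$. So $(h,L,k)$ is admissible, and $2h\le(1-k)^2$ by Theorem 2.3(b). □

Thus Theorem 2.3 needs no larger ball than the earlier analysis, and its error bounds are at least as good. It also dispenses with the additional uniqueness hypotheses (2.18) and (2.19) of [2].

The gain in $h$ is unbounded as $L\to\infty$. Indeed, (3.2) forces $1>\tau_2\ge Lh^4/8$, whereas $h=0.24(1-k)^2$ is admissible for every $L$.

**2. Sharpness of the radii and rates.** The equation given by (2.13) has the solutions $\rho_-$ and $\rho_+$, so neither radius in Theorem 2.3(b) can be improved. Its iterates are

$$z_0=0,\qquad z_{n+1}=z_n+\frac{p(z_n)}{1-z_n}.$$

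For $\Delta>0$, the derivative of this iteration map at $\rho_-$ is $k/(k+\sqrt\Delta)$, the factor in Theorem 2.3(c). For $\Delta=0$, the errors $w_n=\varepsilon-z_n$ satisfy

$$w_n-w_{n+1}=\frac{w_n^2}{2(k+w_n)},\qquad\frac1{w_{n+1}}=\frac1{w_n}+\frac1{2k+w_n}. \tag{3.3}$$

If $k>0$, then $w_n\sim2k/n$. So the order $1/n$ in Theorem 2.4 is attained.

**3. Sharpness of the range (1.5).**

**Proposition 3.2.** *For every $k\in[0,1)$ there are $F,G:\mathbb R\to\mathbb R$ satisfying (2.7)–(2.10) with*

$$x_0=0,\qquad l_0=1,\qquad l_1=k,\qquad\eta=\frac{(1-k)^2}2,\qquad l=\frac{12+4k}{1-k}<14\Lambda(k),$$

*for which method (1.2) enters a cycle of period two.*

*Proof.* Take $h=\varepsilon^2/2$ in (2.13), and let $n\ge1$ be the first index with $w_n\le\varepsilon/2$. Put

$$w=w_n,\qquad a=z_n,\qquad b=z_{n+1},\qquad s=b-a,\qquad M=4w/s .$$

Then $w\le a$ and $1-a=k+w$. By (3.3), $k/w\le2k/\varepsilon+1/2$, and so

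$$8\le M=8+\frac{8k}w\le\frac{12+4k}{1-k}.$$

Let $G(x)=k|x-a|-ka$. Let $F=F_0$ on $(-\infty,a]$, and continue $F$ by

$$F'(x)=1-a+M\max\{0,\min\{x-a,\,b-x\}\}\qquad(x\ge a).$$

Then $F'$ is $M$-Lipschitz. For $x\ge a$ we have $-a\le F'(x)-1\le-a+2w\le a$, so (2.9) holds with $l_0=1$. Conditions (2.7) and (2.10) are clear.

On $[0,a]$ the functions agree with (2.13). Hence $x_n=a$, $x_{n+1}=b$, and $H=F+G$ satisfies $H(a)=-(1-a)s$. Integration over $[a,b]$ gives

$$H(b)=H(a)+(1-a)s+\tfrac14Ms^2+ks=(w+k)s=F'(b)\,s .$$

Thus $x_{n+2}=b-s=a$.

Finally, $l<14\Lambda(k)$ is equivalent to $38k^2-16k+2>0$, which holds for all real $k$. □

**Example 3.3.** We take a member of the family used in [2], with different parameters:

$$F(x)=x^3-\tfrac35,\qquad G(x)=\tfrac35|x-1|,\qquad\mathcal D=\big(\tfrac35,\tfrac75\big),\qquad x_0=1 .$$

Here $\eta=2/15$, $l_0=12/5$, $l=14/5$ and $l_1=1/5$. Therefore

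$$2l_0\eta=\tfrac{16}{25}=(1-l_1)^2,\qquad l/l_0=\tfrac76=\Lambda(l_1),\qquad\overline U\big(1,\tfrac13\big)\subset\mathcal D .$$

Theorem 2.4 gives convergence to $x^\star=\sqrt{3/5}$. With these constants (1.3) fails, and so does (3.2), by Proposition 3.1(b).

**Example 3.4.** On $\mathbb R$, let $x_0=0$ and

$$F(x)=x-\eta+\int_0^xt\sin(18\log|t|)\,dt,\qquad G(x)=-0.9\,|x| .$$

Then $l_0=1$, $l=\sqrt{325}$ and $l_1=0.9$. None of these constants decreases when $\mathcal D$ is replaced by a smaller neighborhood of $x_0$.

Since $\sqrt{325}<343/19=\Lambda(0.9)$, Theorem 2.4 gives convergence for $0<\eta\le1/200$. The bound on $\eta$ from (1.3) is more than 18 times smaller, and (3.2) fails for all $\eta$ sufficiently close to $1/200$.
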